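\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\ek}{{\varepsilon,k}}
\newcommand{\Ad}{\mathfrak A_{ad}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Err}{Err}
\allowdisplaybreaks

\title{On the rate of approximation of optimal control problems in coefficients
for a Hammerstein system with anisotropic $p$-Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $(\e,k)$-regularization of an optimal control problem in the matrix
coefficient of an anisotropic $p$-Laplace equation, $p>2$, coupled with a monotone
Hammerstein equation with power nonlinearity on a bounded Lipschitz domain in
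$\mathbb R^N$. Durante, Kupenko and Manzo obtained variational convergence, without a
rate, for controls bounded in $BV$. For sources in $H^{-1}$ we prove strong convergence
of the states, uniformly over all measurable controls with given ellipticity bounds. The
error in the optimal value is $O(\e^{\min\{1/2,\,2/p\}})$ plus a term that vanishes as
$k\to\infty$, algebraically if the Hammerstein operator maps into some $L^s$ with $s>p$.
For $N\ge2$ the exponent of $\e$ is the best one that holds uniformly on bounded sets of
sources in $H^{-1}$. For $N=1$ the best exponent is $1/2$.
\end{abstract}

\section{Introduction}

This paper measures the error made when an optimal control problem (OCP) for a degenerate
elliptic equation, coupled with an equation of Hammerstein type, is replaced by its
two-parameter regularization. The control is a symmetric, uniformly elliptic matrix $A(x)$
from a class $\Ad$, and the problem is
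\begin{gather}
\int_\Omega|z-z_d|^2\,dx\longrightarrow\inf,\label{i1}\\
z+B\big(|y|^{p-2}y+|z|^{p-2}z\big)=0\quad\text{in }\Omega,\label{i2}\\
-\dv\big(|A^{1/2}\nabla y|^{p-2}A\nabla y\big)=f\quad\text{in }\Omega,\qquad
y=0\quad\text{on }\partial\Omega.\label{i3}
\end{gather}
Here $p>2$, $q=p/(p-1)$, and $B:L^q(\Omega)\to L^p(\Omega)$ is linear, bounded and
monotone. The regularization replaces each factor $|a|^{p-2}$ in \eqref{i2}--\eqref{i3} by
$(\e+\mathcal F_k(|a|^2))^{(p-2)/2}$, where $\mathcal F_k$ is a cut-off at height $k^2$.
For $p=2$ it changes nothing.

This scheme was proposed for scalar coefficients by Casas, Kogut and Leugering \cite{CKL}
and applied to variational inequalities by Kupenko and Manzo \cite{KM}. Durante, Kupenko
and Manzo \cite{DKM} treated the system \eqref{i1}--\eqref{i3}. Their main theorem states
that the OCP is the variational limit of the regularized problems as $\e\to0$ and
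$k\to\infty$. They assume that $A^{1/2}$ is bounded in $BV$, that $f\in L^2(\Omega)$, and
that $B$ has a kernel in $L^p(\Omega\times\Omega)$. The argument is by compactness. It
gives weak convergence of the elliptic states and no rate. It also uses that $B$ has a
right inverse and is bounded from below. Such an integral operator is compact and has
neither property, so we avoid both.

In Section 6 we prove a quantitative form of that theorem under weaker assumptions. For
every $f\in H^{-1}(\Omega)$ and every class of measurable controls with fixed ellipticity
bounds, the reduced costs $J$ and $J_\ek$ satisfy
\begin{equation}\label{i4}
\sup_{A\in\Ad}|J_\ek(A)-J(A)|\le C\big(\e^{\nu}+k^{-(s-p)/p}+\tau_k\big),
\qquad \nu:=\min\Big\{\frac12,\frac2p\Big\}.
\end{equation}
The same bound holds for the states in $H^1_0(\Omega)\times L^p(\Omega)$. Here $s>p$ is an
exponent of higher integrability, which always exists. The term $\tau_k$ tends to zero, and
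it can be omitted if $B$ maps into $L^s(\Omega)$. For classes compact in $L^1$, this
contains the convergence theorem of \cite{DKM}. It also tells us how to choose a vanishing
penalty that attains any prescribed optimal control.

In Section 7 we show that for $N\ge2$ the exponent $\nu$ cannot be increased, even for the
optimal values, if the constant is to be uniform on bounded sets of sources in $H^{-1}$.
For $N=1$ the best exponent is $1/2$ for every $p>2$. Thus the order changes at $p=4$, and
only in dimensions $N\ge2$. The loss comes from a long winding channel, along which errors
of size $\e$ in the gradient add up to an error of size $\e^{2/p}$ in the state. For $p>4$
and $N\ge2$ the order $\sqrt\e$ fails even for sources bounded in
$C^\infty(\overline\Omega)$.

The closest quantitative results concern a single $p$-Laplace equation without control.
Diening, Fornasier, Tomasi and Wank \cite{DFTW} estimated the error of a two-sided cut-off
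of the coefficient for $p\le2$. The idea of using Lipschitz truncation for this purpose is
theirs. For $p\ge2$, Balci, Diening and Storn \cite[Theorem 3]{BDS} bounded the energy
error of that cut-off by $C(\e^{p/2}+k^{p-s})$, in our variables. They assume that the flux
is square integrable, that is, $s\ge2p-2$. This is not at our disposal for measurable
coefficients. We reach every $s>p$ by truncating the difference of the two solutions.
Kurkinen and Liu \cite{KL} obtained rates in $\e$ by viscosity methods, for parabolic
equations and for elliptic equations with a strictly monotone term of order zero. The
$\e$-part of our upper bound is a quasi-norm computation of a familiar kind (see
\cite{BL}). The new point there is that it is sharp for a quantity as weak as the cost.

Two questions remain open. We do not determine the best exponent of $\e$ for $p>4$, $N\ge2$
and sources bounded in $L^2$. We also do not claim that the power of $k$ in \eqref{i4} is
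optimal.

\section{Notation and preliminaries}

Throughout, $\Omega\subset\mathbb R^N$ is a bounded Lipschitz open set and $2<p<\infty$. We
write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. Integrals are over $\Omega$ unless another
set is shown. For a number or a vector $a$ we put $S(a)=|a|^{p-2}a$, and we recall that
\begin{equation}\label{mon}
(S(a)-S(b))\cdot(a-b)\ge2^{2-p}|a-b|^p.
\end{equation}

\textit{Data.} We fix $z_d\in L^2(\Omega)$ and $f=-\dv G$ with $G\in L^2(\Omega)^N$. The
operator $B:L^q(\Omega)\to L^p(\Omega)$ is linear and bounded, and $\int g\,Bg\ge0$ for all
$g\in L^q(\Omega)$.

\textit{Admissible controls.} Given $0<\alpha\le\beta$, let $\Ad$ be any nonempty set of
measurable symmetric matrix fields with
$\alpha^2\,\mathrm{Id}\le A(x)\le\beta^2\,\mathrm{Id}$ a.e. The class in \cite{DKM} is
defined by pointwise bounds $\xi_1^2\,\mathrm{Id}\le A\le\xi_2^2\,\mathrm{Id}$ and by
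$\int|DA^{1/2}|\le\gamma$. It is a set of this kind, and it is compact in $L^1$ by the
compactness theorem in $BV$.

Unless stated otherwise, the constants $c,C>0$ depend only on $N,p,\Omega,\alpha,\beta$ and
on upper bounds for $\|G\|_2$, $\|B\|$ and $\|z_d\|_2$.

\textit{Lipschitz truncation.} Let $\mathcal M$ be the Hardy--Littlewood maximal operator.

\begin{lemma}[\cite{AF,DMS}; see also \cite{DFTW}]\label{lip}
There is $c_0=c_0(\Omega)\ge1$ with the following property. For $u\in H^1_0(\Omega)$ and
$\lambda>0$ there is a Lipschitz function $u_\lambda$, vanishing on $\partial\Omega$, such
that $|\nabla u_\lambda|\le c_0\lambda$ and
$\{u\ne u_\lambda\}\subset\{\mathcal M|\nabla u|>\lambda\}$ up to a null set.
\end{lemma}

The weak type estimate for $\mathcal M$ then gives
\begin{equation}\label{bad}
|\{u\ne u_\lambda\}|\le\frac C\lambda\int_{\{|\nabla u|>\lambda/2\}}|\nabla u|.
\end{equation}

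\textit{Linear equations of Hammerstein type.} The next estimate takes the place of any
invertibility assumption on $B$.

\begin{lemma}\label{ham}
Let $0\le w\in L^{p/(p-2)}(\Omega)$, $h\in L^p(\Omega)$ and $\rho\in L^q(\Omega)$ satisfy
$h+B(wh+\rho)=0$. Then
\[
\|h\|_p\le\|B\|\big(1+\|B\|\,\|w\|_{p/(p-2)}\big)\|\rho\|_q .
\]
\end{lemma}

\begin{proof}
Multiply the equation by $wh\in L^q(\Omega)$. Monotonicity of $B$ gives
$\int wh^2\le-\int wh\,B\rho$, so $\int wh^2\le\int w(B\rho)^2$. By H\"older's inequality,
\[
\|wh\|_q\le\|w\|_{p/(p-2)}^{1/2}\Big(\int wh^2\Big)^{1/2}\le\|w\|_{p/(p-2)}\|B\rho\|_p .
\]
Now insert this into $h=-B(wh+\rho)$.
\end{proof}

\section{Setting of the optimal control problem}

The states associated with $A\in\Ad$ are the functions $y=y(A)\in W^{1,p}_0(\Omega)$ and
$z=z(A)\in L^p(\Omega)$ that solve
\begin{gather}
\int S(A^{1/2}\nabla y)\cdot A^{1/2}\nabla\varphi=\int G\cdot\nabla\varphi
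\qquad\forall\varphi\in W^{1,p}_0(\Omega),\label{Y}\\
z+B(S(y)+S(z))=0.\label{Z}
\end{gather}
The OCP is to minimize $J(A)=\|z(A)-z_d\|_2^2$ over $\Ad$.

\begin{proposition}\label{well}
Equation \eqref{Y} has a unique solution, and $\|\nabla y\|_p\le C$. For every
$y\in L^p(\Omega)$, equation \eqref{Z} has a unique solution, and $\|z\|_p\le\|y\|_p$. The
map $y\mapsto z$ is Lipschitz on bounded subsets of $L^p(\Omega)$.
\end{proposition}

\begin{proof}
The first claim follows from \eqref{mon}, the Browder--Minty theorem and the choice
$\varphi=y$. Solvability of \eqref{Z} is also classical (cf.\ \cite{BB}). In terms of
$g=S(y)+S(z)$ the equation reads
\[
S^{-1}(g-S(y))+Bg=0.
\]
The left side is a bounded, continuous, strictly monotone and coercive map of $L^q(\Omega)$
into its dual, so it has exactly one zero. Since $\int gz=-\int gBg\le0$, we get
$\|z\|_p^p\le\|y\|_p^{p-1}\|z\|_p$. For two solutions $(y_i,z_i)$, apply Lemma \ref{ham}
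with $h=z_1-z_2$ and $\rho=S(y_1)-S(y_2)$. As $w$ take the difference quotient of $S$
between $z_1$ and $z_2$, which lies between $0$ and $(p-1)(|z_1|+|z_2|)^{p-2}$.
\end{proof}

The following estimate is of Meyers--Elcrat type \cite{ME}. The Appendix contains a short
proof by truncation, in the spirit of \cite{Le,Sch}.

\begin{proposition}\label{mey}
There is $s_0=s_0(N,p,\Omega,\alpha,\beta)\in(p,2p-2]$ such that
$\|\nabla y(A)\|_{s_0}\le C$ for all $A\in\Ad$.
\end{proposition}

We call $s\in(p,\infty)$ an \emph{integrability exponent} if
\begin{equation}\label{Hs}
\Lambda_s:=\|G\|_r+\sup_{A\in\Ad}\|\nabla y(A)\|_s<\infty,
\qquad r=\max\Big\{2,\frac s{p-1}\Big\}.
\end{equation}
Thus $s_0$ is always an integrability exponent, and $\Lambda_{s_0}\le C$.

\section{Existence of optimal solutions}

\begin{theorem}\label{ex}
The map $A\mapsto(y(A),z(A))$ is continuous from $\Ad$, with the $L^1$ metric, to
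$W^{1,p}_0(\Omega)\times L^p(\Omega)$. If $\Ad$ is compact in $L^1$, then $J$ attains its
minimum.
\end{theorem}

\begin{proof}
Let $A_j\to A$ in $L^1$, and put $y=y(A)$ and $y_j=y(A_j)$. Test both equations with
$y_j-y$. By \eqref{mon},
\[
c\|\nabla(y_j-y)\|_p^{p-1}\le
\big\|A^{1/2}S(A^{1/2}\nabla y)-A_j^{1/2}S(A_j^{1/2}\nabla y)\big\|_q .
\]
The right side tends to zero by dominated convergence. Proposition \ref{well} gives
$z(A_j)\to z(A)$. Hence $J$ is continuous.
\end{proof}

\section{Regularization of the OCP}

Let $0<\e\le1\le k$. Let $\mathcal F_k:[0,\infty)\to[0,k^2+1]$ be continuous and
nondecreasing, with $\mathcal F_k(t)=t$ for $t\le k^2$. The cut-offs of \cite{DKM} have
these properties. Put
\[
W(t)=\big(\e+\mathcal F_k(t^2)\big)^{\frac{p-2}2},\qquad S_\ek(a)=W(|a|)\,a .
\]
The regularized states $y_\ek(A)\in H^1_0(\Omega)$ and $z_\ek(A)\in L^2(\Omega)$ solve
\begin{gather}
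\int S_\ek(A^{1/2}\nabla y_\ek)\cdot A^{1/2}\nabla\varphi=\int G\cdot\nabla\varphi
\qquad\forall\varphi\in H^1_0(\Omega),\label{Ye}\\
z_\ek+B\big(S_\ek(y_\ek)+S_\ek(z_\ek)\big)=0.\label{Ze}
\end{gather}
The approximating OCP is to minimize $J_\ek(A)=\|z_\ek(A)-z_d\|_2^2$ over $\Ad$.

We do not know that $y_\ek\in W^{1,p}_0(\Omega)$, so we measure gradients by
\[
\mathcal E_k(u)=\int\Phi_k(|\nabla u|),\qquad\Phi_k(t)=\min\{t,k\}^{p-2}t^2 .
\]
Note that $\Phi_k(\lambda t)\le\lambda^p\Phi_k(t)$ for $\lambda\ge1$. The elementary facts
below are proved in the Appendix.

\begin{lemma}\label{el}
\begin{enumerate}
\item[(a)] We have $\min\{t,k\}^{p-2}\le W(t)\le C(1+\min\{t,k\})^{p-2}$, and for all
vectors $a,b$,
\[
(S_\ek(a)-S_\ek(b))\cdot(a-b)\ge\tfrac12\big(W(|a|)+W(|b|)\big)|a-b|^2
\ge2^{1-p}\Phi_k(|a-b|).
\]
\item[(b)] The difference $|S_\ek(b)-S(b)|$ is at most $C\e(\e+|b|^2)^{(p-3)/2}$ if
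$|b|\le k$, and at most $C|b|^{p-1}$ if $|b|>k$.
\item[(c)] For $a,b\in\mathbb R$ we have $S_\ek(a)-S(b)=w\,(a-b)+\rho$, where $w$ and $\rho$
are Borel functions of $(a,b)$ with
\[
0\le w\le C\big(1+\min\{|a|+|b|,k\}\big)^{p-2},\qquad
|\rho|\le C\sqrt\e\,(1+|b|)^{p-1}+C|b|^{p-1}\one_{\{|b|>k/2\}}.
\]
\item[(d)] If $0\le t\le k^{p-1}$, then $0\le S^{-1}(t)-S_\ek^{-1}(t)\le\sqrt\e$. For all
real $t$, $|S^{-1}(t)-S_\ek^{-1}(t)|\le\sqrt\e+k^{3-2p}t^2$.
\item[(e)] For $u\in H^1_0(\Omega)$ we have $\int\Phi_k(|u|)\le C\mathcal E_k(u)$ and
$\|\nabla u\|_2\le C\mathcal E_k(u)^{1/p}+\mathcal E_k(u)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{exe}
The system \eqref{Ye}--\eqref{Ze} has a unique solution, and $z_\ek\in L^p(\Omega)$. The
functional $J_\ek$ is continuous for the $L^1$ metric. It therefore attains its minimum if
$\Ad$ is compact in $L^1$.
\end{theorem}

\begin{proof}
The map $S_\ek$ is continuous and has linear growth. By Lemma \ref{el}(a) it is strongly
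monotone with constant $\e^{(p-2)/2}$. The solvability arguments of Proposition \ref{well}
thus apply in $H^1_0(\Omega)$ and $L^2(\Omega)$, because $B$ is bounded and monotone on
$L^2(\Omega)$. The function $z_\ek$ lies in the range of $B$, hence in $L^p(\Omega)$. The
proof of Theorem \ref{ex} shows that $y_\ek\in H^1_0(\Omega)$ depends continuously on $A$.
Finally, for two solutions $(y_i,z_i)$ of \eqref{Ze}, monotonicity of $B$ gives
\[
\int\big(S_\ek(y_1)-S_\ek(y_2)+S_\ek(z_1)-S_\ek(z_2)\big)(z_1-z_2)\le0 .
\]
Hence $\e^{(p-2)/2}\|z_1-z_2\|_2\le\|S_\ek(y_1)-S_\ek(y_2)\|_2$, and $J_\ek$ is continuous.
\end{proof}

\section{Asymptotic analysis of the approximating OCP}

We fix $A\in\Ad$, omit it from the notation, and put $u=y_\ek-y$ and $\xi=A^{1/2}\nabla y$.
We begin with the elliptic equation. The difficulty is that $u$ need not be an admissible
test function in \eqref{Y}.

\begin{proposition}\label{ell}
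There is $\theta=\theta(N,p,\Omega,\alpha,\beta)\in(0,1)$ such that
\begin{equation}\label{key}
\mathcal E_k(u)\le C\Big(\e^{p\nu}+\int_{\{|\xi|>\theta k\}}|\xi|^p
+k^{2-p}\int_{\{|G|>(\theta k)^{p-1}\}}|G|^2\Big).
\end{equation}
In particular, $\mathcal E_k(u)\le C$.
\end{proposition}

\begin{proof}
Let $\zeta=A^{1/2}\nabla y_\ek$ and $D=\int(W(|\xi|)+W(|\zeta|))|\zeta-\xi|^2<\infty$. By
Lemma \ref{el}(a), $\mathcal E_k(u)\le CD$. Let $v$ be the Lipschitz truncation of $u$ at
level $\lambda=k$, and let $E=\{u\ne v\}$. By \eqref{bad},
\begin{equation}\label{E}
k^p|E|\le CD,\qquad
\|\nabla(u-v)\|_2^2\le Ck^2|E|+2\int_{\{|\nabla u|>k\}}|\nabla u|^2\le Ck^{2-p}D .
\end{equation}
Test \eqref{Ye} with $u$ and \eqref{Y} with $v$. Lemma \ref{el}(a) gives
\begin{align*}
\tfrac12D&\le\int\big(G-A^{1/2}S_\ek(\xi)\big)\cdot\nabla u\\
&=\int\big(S(\xi)-S_\ek(\xi)\big)\cdot A^{1/2}\nabla v
+\int_E\big(G-A^{1/2}S_\ek(\xi)\big)\cdot\nabla(u-v)=:I_1+I_2 .
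\end{align*}

\textit{Step 1: the term $I_1$.} Since $|\nabla v|\le c_0k$, the set $\{|\xi|>k\}$
contributes at most $C\int_{\{|\xi|>k\}}|\xi|^p$, by Lemma \ref{el}(b). On its complement
the same lemma gives
\begin{equation}\label{epspart}
\int_{\{|\xi|\le k\}}\frac{|S(\xi)-S_\ek(\xi)|^2}{W(|\xi|)}
\le C\e^2\int(\e+|\xi|^2)^{\frac{p-4}2}\le C\e^{\min\{p/2,\,2\}}=C\e^{p\nu}.
\end{equation}
Also $\int W(|\xi|)|\nabla v|^2\le CD+Ck^p|E|\le CD$, because $\nabla v=\nabla u$ a.e.\
outside $E$. By the Cauchy--Schwarz inequality,
\[
I_1\le C\e^{p\nu/2}D^{1/2}+C\int_{\{|\xi|>k\}}|\xi|^p .
\]

\textit{Step 2: the term $I_2$.} We have $|S_\ek(\xi)|\le Ck^{p-2}|\xi|$. So \eqref{E} gives
$I_2\le CX^{1/2}D^{1/2}$, where
\[
X=\int_E\big(k^{2-p}|G|^2+k^{p-2}|\xi|^2\big).
\]
For any $\theta\in(0,1)$,
\[
X\le2\theta^2k^p|E|+k^{2-p}\int_{\{|G|>(\theta k)^{p-1}\}}|G|^2
+\theta^{2-p}\int_{\{|\xi|>\theta k\}}|\xi|^p .
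\]
By \eqref{E}, the first term contributes at most $C\theta D$ to $I_2$, with $C$ depending
only on $N,p,\Omega,\alpha,\beta$. Choose $\theta$ so that $C\theta\le1/4$. Young's
inequality now bounds $D$ by the right side of \eqref{key}.
\end{proof}

Next we pass to the Hammerstein equation, and no power of the error is lost. Put
\[
\mathcal T_k(v)=\Big(\int_{\{|v|>k/2\}}|v|^p\Big)^{1/q}.
\]

\begin{proposition}\label{hamerr}
We have $\|S_\ek(y_\ek)\|_q+\|z_\ek\|_p\le C$ and
\begin{equation}\label{zerr}
\|z_\ek-z\|_p\le C\Big[\Big(\int\Phi_k(|u|)\Big)^{1/p}+\sqrt\e
+\mathcal T_k(y)+\mathcal T_k(z)\Big].
\end{equation}
\end{proposition}

\begin{proof}
\textit{Step 1.} Let $P=\int\Phi_k(|u|)$. Then $P\le C$, by Proposition \ref{ell} and Lemma
\ref{el}(e). Write $S_\ek(y_\ek)-S(y)=wu+\rho$ as in Lemma \ref{el}(c). On $\{|u|\le k\}$
the $L^p$ norm of $u$ is at most $P^{1/p}$, and $w\le C(1+|y|+|u|)^{p-2}$. So the $L^q$ norm
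of $wu$ on this set is at most $CP^{1/p}$. On $\{|u|>k\}$ we have
$|wu|^q\le Ck^{(p-2)q}|u|^q\le Ck^{p-2}u^2$, which contributes $CP^{1/q}\le CP^{1/p}$. Hence
\begin{equation}\label{Serr}
\|S_\ek(y_\ek)-S(y)\|_q\le C\big(P^{1/p}+\sqrt\e+\mathcal T_k(y)\big)\le C .
\end{equation}

\textit{Step 2.} Lemma \ref{el}(a) implies $|S_\ek(t)|^q\le C(1+S_\ek(t)t)$. Monotonicity of
$B$, together with \eqref{Ze} and \eqref{Serr}, gives
\[
\int S_\ek(z_\ek)z_\ek\le-\int S_\ek(y_\ek)z_\ek\le C\|z_\ek\|_p
\le C\big(1+\|S_\ek(z_\ek)\|_q\big).
\]
Since $q>1$, it follows that $\|S_\ek(z_\ek)\|_q\le C$, and so $\|z_\ek\|_p\le C$.

\textit{Step 3.} Let $h=z_\ek-z$, and write $S_\ek(z_\ek)-S(z)=w'h+\rho'$ as in Lemma
\ref{el}(c). Then $\|\rho'\|_q\le C(\sqrt\e+\mathcal T_k(z))$, and
$\|w'\|_{p/(p-2)}\le C$ by Step 2. Subtracting \eqref{Z} from \eqref{Ze}, we get
\[
h+B\big(w'h+\rho'+S_\ek(y_\ek)-S(y)\big)=0 .
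\]
Lemma \ref{ham} and \eqref{Serr} yield \eqref{zerr}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let the assumptions of Section 2 hold, and let $s$ be an integrability exponent, for
instance $s=s_0$. Put
\[
\nu=\min\Big\{\frac12,\frac2p\Big\},\qquad
\tau_k=\sup_{A\in\Ad}\mathcal T_k(z(A)),\qquad
\omega_\ek=\e^\nu+k^{-(s-p)/p}+\tau_k .
\]
Then the following statements hold, with constants that may also depend on $s$ and
$\Lambda_s$.
\begin{enumerate}
\item[(i)] $\tau_k\to0$ as $k\to\infty$. If $B:L^q(\Omega)\to L^s(\Omega)$ is bounded, then
$\tau_k\le C\|B\|_{L^q\to L^s}^{s/q}\,k^{-(s-p)/q}$.
\item[(ii)] For all $A\in\Ad$ and $0<\e\le1\le k$,
\begin{gather}
\mathcal E_k\big(y_\ek(A)-y(A)\big)^{1/p}+\|y_\ek(A)-y(A)\|_{H^1_0(\Omega)}
\le C\big(\e^\nu+k^{-(s-p)/p}\big),\label{m1}\\
\|z_\ek(A)-z(A)\|_p+|J_\ek(A)-J(A)|+\Big|\inf_{\Ad}J_\ek-\inf_{\Ad}J\Big|
\le C\omega_\ek .\label{m2}
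\end{gather}
\item[(iii)] If $N=1$, then \eqref{m2} also holds with $\sqrt\e+k^{3-2p}+\tau_k$ in place of
$\omega_\ek$.
\item[(iv)] Let $\e_n\to0$ and $k_n\to\infty$, and let $A_n\to A$ in $L^1$, with
$A_n,A\in\Ad$. Then the regularized states of $A_n$ converge to $(y(A),z(A))$ strongly in
$H^1_0(\Omega)\times L^p(\Omega)$, and $J_{\e_n,k_n}(A_n)\to J(A)$.
\item[(v)] Let $\Ad$ be compact in $L^1$, let $\widehat A\in\Ad$, and let $A_\ek$ minimize
$J_\ek(A)+\omega_\ek^{1/2}\|A-\widehat A\|_2^2$ over $\Ad$. Then every $L^1$ cluster point of
$A_\ek$, as $\e\to0$ and $k\to\infty$, is an optimal control nearest to $\widehat A$ in
$L^2$. If $\widehat A$ is optimal, then $\|A_\ek-\widehat A\|_2\le C\omega_\ek^{1/4}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The functions $y(A)$ form a relatively compact subset of $L^p(\Omega)$. By Proposition
\ref{well}, so do the functions $z(A)$. Hence the family $|z(A)|^p$ is equi-integrable, and
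$\tau_k\to0$. For the second claim use $\|S(y)+S(z)\|_q\le C$ and
\begin{equation}\label{cheb}
\mathcal T_k(v)^q\le(k/2)^{p-s}\|v\|_s^s .
\end{equation}

(ii) By \eqref{Hs}, the last two terms in \eqref{key} are at most $Ck^{p-s}$ and
$Ck^{p-(p-1)r}\le Ck^{p-s}$. With Lemma \ref{el}(e) this proves \eqref{m1}. Poincar\'e's
inequality and \eqref{cheb} give $\mathcal T_k(y)\le Ck^{-(s-p)/q}\le Ck^{-(s-p)/p}$. So
\eqref{zerr} yields $\|z_\ek-z\|_p\le C\omega_\ek$. Since $z$ and $z_\ek$ are bounded in
$L^p(\Omega)$, we have $|J_\ek(A)-J(A)|\le C\|z_\ek-z\|_p$. This bound is uniform in $A$, so
it passes to the infima.

(iii) We work on each of the finitely many intervals that make up $\Omega$. Let $a=A^{1/2}$.
The flux $\sigma=aS(ay')$ is bounded in $L^q$ and differs from $G$ by a constant, so
$\|\sigma\|_2\le C$. The regularized flux is $\sigma+c_1$ for some constant $c_1$. Therefore
\[
u'=\frac1a\Big[S_\ek^{-1}\Big(\frac{\sigma+c_1}a\Big)-S_\ek^{-1}\Big(\frac\sigma a\Big)\Big]
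+\frac1a\big(S_\ek^{-1}-S^{-1}\big)\Big(\frac\sigma a\Big).
\]
The first term does not change sign, and $u'$ has mean zero. So the $L^1$ norm of the first
term is at most that of the second. Lemma \ref{el}(d) gives
$\|u\|_\infty\le C(\sqrt\e+k^{3-2p})$. Moreover $\|y\|_\infty\le C$, so
$\mathcal T_k(y)\le Ck^{3-2p}$. Now apply \eqref{zerr}.

(iv) Combine (i), (ii) and Theorem \ref{ex}.

(v) The minimizer exists by Theorem \ref{exe}. Compare it with any optimal control $A^*$
and use \eqref{m2} twice:
\[
J(A_\ek)-J(A^*)+\omega_\ek^{1/2}
\big(\|A_\ek-\widehat A\|_2^2-\|A^*-\widehat A\|_2^2\big)\le C\omega_\ek .
\]
Hence $J(A_\ek)\to\min J$ and
$\|A_\ek-\widehat A\|_2^2\le\|A^*-\widehat A\|_2^2+C\omega_\ek^{1/2}$. Since $J$ is
continuous, both claims follow.
\end{proof}

\begin{remark}
For the $BV$ class, part (iv) implies both conditions in the definition of a variational
limit used in \cite{DKM}. For the realizing sequence take $A_n=A$. Part (v) is the usual
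Tikhonov selection argument; estimate \eqref{m2} supplies the weight of the penalty.
\end{remark}

\section{Sharpness of the rate}

Let $\Omega=\{|x|<R\}$ with $R=4\sqrt N+2$, and let $Q=(-1,4)^N\subset\{|x|<R-2\}$. Take
$\Ad=\{\mathrm{Id}\}$, which is the class of \cite{DKM} with $\xi_1=\xi_2=1$. Write
$\Err_\ek(f)=|\inf J_\ek-\inf J|$.

\begin{theorem}\label{sharp}
In each case below there are a fixed monotone operator $B$ with a bounded kernel, a fixed
bounded target $z_d$, and constants $c,\e_0,k_0>0$, such that the stated bound holds for all
$k\ge k_0$.
\begin{enumerate}
\item[(a)] Let $N\ge1$ and $p>2$. There are sources $f_\e$, $0<\e\le\e_0$, bounded in
$C^\infty(\overline\Omega)$, with $\Err_\ek(f_\e)\ge c\sqrt\e$.
\item[(b)] Let $N\ge2$ and $p>4$. There are smooth sources $f_\e=-\dv G_\e$, $0<\e\le\e_0$,
with $\sup_\e\|G_\e\|_\infty<\infty$ and $\Err_\ek(f_\e)\ge c\,\e^{2/p}$.
\item[(c)] Let $N\ge2$ and $p>4$. There are $\e_j\to0$ and sources $f_j$, bounded in
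$C^\infty(\overline\Omega)$, with $\Err_{\e_j,k}(f_j)\ge j\sqrt{\e_j}$.
\end{enumerate}
\end{theorem}

Letting $k\to\infty$, we see that the exponent of $\e$ in \eqref{m2} is optimal for $N\ge2$,
and that the exponent in Theorem \ref{main}(iii) is optimal for $N=1$.

\begin{proof}
\textit{Step 1: reduction to one moment of the state.} Let $\mu$ take values in
$\{0,\pm1\}$, vanish outside $Q$, and satisfy $\int|\mu|=1$. Put $Bg=\mu\int\mu g$. Then
$z=-t\mu$ and $z_\ek=-\tilde t\mu$, where
\[
t+S(t)=m:=\int\mu S(y),\qquad
\tilde t+S_\ek(\tilde t)=\tilde m:=\int\mu S_\ek(y_\ek).
\]
All fields $G$ below are uniformly bounded. By Propositions \ref{well} and \ref{hamerr},
$|t|$ and $|\tilde t|$ are at most a fixed number $t_0$. Take $z_d=(t_0+1)\mu$ and
$k_0\ge\max\{t_0,2\}$. Then
\[
\Err_\ek=|(\tilde t+t_0+1)^2-(t+t_0+1)^2|\ge|\tilde t-t|,
\]
and Lemma \ref{el}(b) gives
\begin{equation}\label{red}
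\Err_\ek\ge c|\tilde m-m|-C\e^{\nu_1},\qquad
\nu_1=\min\Big\{1,\frac{p-1}2\Big\}>\frac12 .
\end{equation}

\textit{Step 2: radial sources and the proof of (a).} Let $G=-\sigma(|x|)x/|x|$ with
$\sigma\in C_0^\infty(R-2,R)$ and $0\le\sigma\le1$. The two elliptic states are
\[
y(x)=\int_{|x|}^RS^{-1}(\sigma(r))\,dr,\qquad
y_\ek(x)=\int_{|x|}^RS_\ek^{-1}(\sigma(r))\,dr .
\]
Both have flux $G$ and are constant on $Q$. Fix $\sigma_0\in C_0^\infty(R-1,R)$ and
$\sigma_1\in C_0^\infty(R-2,R-1)$ with values in $[0,1]$, each equal to $1$ on some
interval. For $\sigma=\sigma_0$, denote the field by $G_0$, the states by $y_0,\tilde y_0$,
and their values on $Q$ by $b_0,\tilde b_0$. Then $0<b_0\le1$, and
$|b_0-\tilde b_0|\le\sqrt\e$ by Lemma \ref{el}(d).

To prove (a), take $\sigma=\sigma_0+\e^{(p-1)/2}\sigma_1$ and $\mu=\one_{(0,1)^N}$. We have
$S^{-1}(\sigma)\ge S_\ek^{-1}(\sigma)$ everywhere. Where $\sigma_1=1$, the difference equals
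$(1-\vartheta)\sqrt\e$, with $\vartheta\in(0,1)$ the root of
$(1+\vartheta^2)^{(p-2)/2}\vartheta=1$. So on $Q$ we have $b_0\le y\le2$ and
$c\sqrt\e\le y-y_\ek\le2\sqrt\e$. Hence $m-\tilde m\ge c\sqrt\e-C\e^{\nu_1}$ for small $\e$,
and \eqref{red} gives (a).

\textit{Step 3: a winding channel.} From now on $N\ge2$ and $p>4$. Write
$\e=\delta^2\kappa$ with $0<\delta\le1$ and $\kappa$ small. Put
$\Sigma(a)=(\kappa+|a|^2)^{(p-2)/2}a$, so that $S_\ek(\delta a)=\delta^{p-1}\Sigma(a)$ for
$|a|\le k$. The function $\Theta=\Sigma^{-1}\circ S$ is odd on $\mathbb R$. For fixed
$a\ne0$, the implicit function theorem gives
$\Theta(a)=a-\frac{p-2}{2(p-1)}\frac\kappa a+O(\kappa^2)$. Consequently
\[
\lambda:=\tfrac13\Theta(2)-\tfrac23\Theta(1)=\frac{p-2}{4(p-1)}\,\kappa+O(\kappa^2).
\]
Let $\eta\in(0,1)$, to be fixed later, and let $M$ be the least even integer with
$M\ge\eta\kappa^{2/p-1}$. Put
\[
h=\frac1{2M},\qquad\ell=\kappa^p,\qquad U=\lambda M .
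\]
Since $p>4$, for $\kappa\le\kappa_0(\eta)$ we have
\begin{equation}\label{par}
c\eta\kappa^{2/p}\le U\le C\eta\kappa^{2/p},\qquad
\sqrt\kappa\le U\le1,\qquad M\le1/\kappa .
\end{equation}
Here and below, $c$ and $C$ do not depend on $\eta,\kappa,\delta,k$ until $\eta$ is fixed.

Define channels $V_j$, $0\le j\le M-1$, and links $L_j$, $0\le j\le M-2$, by
\begin{align*}
V_j&=(1,2)\times\big(2jh,(2j+1)h\big)\times(0,1)^{N-2},\\
L_j&=I_j\times\big(2jh,(2j+3)h\big)\times(0,1)^{N-2},
\end{align*}
where $I_j=(2,3)$ for even $j$ and $I_j=(0,1)$ for odd $j$. The link $L_j$ joins $V_j$ to
$V_{j+1}$. Let $V$ be the union of these disjoint boxes, and define on $V$
\[
\pi=\begin{cases}
j+x_1-1&\text{on }V_j,\ j\text{ even},\\
j+2-x_1&\text{on }V_j,\ j\text{ odd},\\
j+1&\text{on }L_j .
\end{cases}
\]
Then $|\pi-Mx_2|\le1$ on $V$. On the union of two touching boxes, $\pi$ is a $1$-Lipschitz
function of $x_1$. Any other two boxes are at distance at least $h$. Hence $\pi$ is
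$5M$-Lipschitz on $V$. We extend it to a function with compact support in $Q$ such that
$|\pi|+|\nabla\pi|\le CM$.

\textit{Step 4: the source and an approximate solution.} Let $\psi_+$ and $\psi_0$ be the
$1$-periodic Lipschitz functions that vanish at $0$ and satisfy
\[
\psi_+'=2\ \text{on }(0,\tfrac13),\quad\psi_+'=-1\ \text{on }(\tfrac13,1),\qquad
\psi_0'=1\ \text{on }(0,\tfrac12),\quad\psi_0'=-1\ \text{on }(\tfrac12,1).
\]
To each box $b$ assign a profile $\psi_b$: it is $(-1)^j\psi_+$ if $b=V_j$, and $\psi_0$ if
$b$ is a link. In every case the mean of $\Theta(\psi_b')$ is the constant value of
$\lambda\,\partial_1\pi$ on $b$. So there is a periodic $\tilde\psi_b$ with
$\tilde\psi_b(0)=0$ and $\tilde\psi_b'=\Theta(\psi_b')-\lambda\,\partial_1\pi|_b$. With
$\chi_b(x)=\min\{1,\operatorname{dist}(x,\mathbb R^N\setminus b)/\ell\}$, put
\[
Y=\ell\sum_b\chi_b\,\psi_b(x_1/\ell),\qquad
\tilde Y=\lambda\pi+\ell\sum_b\chi_b\,\tilde\psi_b(x_1/\ell).
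\]
Both functions have compact support in $Q$, and
\[
|Y|+|\tilde Y-\lambda\pi|\le C\ell,\qquad|\nabla Y|+|\nabla\tilde Y|\le C .
\]
Increase $k_0$ so that it exceeds the last constant.

Let $\varpi=(\kappa+|\nabla\tilde Y|^2)^{(p-2)/2}$, and let $Z\subset V$ be the union of the
layers $\{0<\chi_b<1\}$. Since $|Z|\le CM\ell$, \eqref{par} gives
\begin{equation}\label{layer}
\int_Z\varpi^{-1}\le C\kappa^{1-p/2}M\ell\le C\kappa^{p/2}\le CU^p .
\end{equation}
Almost everywhere on $b\setminus Z$ we have $\nabla Y=\psi_b'e_1$ and
$\nabla\tilde Y=\Theta(\psi_b')e_1$. Thus $\Sigma(\nabla\tilde Y)=S(\nabla Y)$ and
$\varpi\ge c$ on $V\setminus Z$. Outside $V$ we have $\nabla Y=0$ and
$|\nabla\tilde Y|\le CU$ a.e.

By mollification choose $H\in C_0^\infty(Q)^N$, independent of $\delta$, with $|H|\le C$ and
$\|H-S(\nabla Y)\|_2\le\ell^{p-1}$. The facts just listed and $\varpi\ge\kappa^{p/2-1}$ show
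that $\mathcal R=\Sigma(\nabla\tilde Y)-H$ satisfies
\begin{equation}\label{res}
\int_Q\frac{|\mathcal R|^2}\varpi\le C(\kappa+U^2)^{p/2}+C\int_Z\varpi^{-1}
+C\kappa^{1-p/2}\ell^{2p-2}\le CU^p .
\end{equation}
We now choose the data:
\[
G=G_0+\delta^{p-1}H,\qquad
\mu=\operatorname{sign}(x_2-\tfrac12)\,\one_P,\qquad P=(1,2)\times(0,1)^{N-1}.
\]

\textit{Step 5: the exact states.} The flux of $y_0+\delta Y$ is
$G_0+\delta^{p-1}S(\nabla Y)$. By \eqref{mon}, $\|\nabla(y-y_0-\delta Y)\|_p\le C\delta\ell$.
Hence $\|y-b_0\|_{L^p(Q)}\le C\delta\ell$. Since $\int\mu=0$, we obtain
\begin{equation}\label{msmall}
|m|\le C\delta\ell .
\end{equation}
Next put $\tilde y=\tilde y_0+\delta\tilde Y$, and write $y_\ek=\tilde y+\delta v$. We have
$S_\ek(\nabla\tilde y)=G+\delta^{p-1}\mathcal R$. Let
\[
D=\delta^2\int\big(W(|\nabla y_\ek|)+W(|\nabla\tilde y|)\big)|\nabla v|^2
\ge\delta^p\int_Q\varpi|\nabla v|^2 .
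\]
Test \eqref{Ye} with $\delta v$. Lemma \ref{el}(a) and \eqref{res} give
\[
\tfrac12D\le-\delta^p\int_Q\mathcal R\cdot\nabla v\le C(\delta U)^{p/2}D^{1/2},
\]
so $D\le C(\delta U)^p$. By \eqref{layer}, $\int_V\varpi^{-1}\le C$. Using Lemma
\ref{el}(a),(e) and the Cauchy--Schwarz inequality, we conclude that
\begin{equation}\label{v}
\mathcal E_k(\delta v)\le C(\delta U)^p,\qquad\|\nabla v\|_2\le CU,\qquad
\int_V|\nabla v|\le CU^{p/2}.
\end{equation}

\textit{Step 6: the correction $v$ cannot cancel $\lambda\pi$.} Let $v_j$ be the mean of $v$
over $V_j$, a box of volume $h$. We can slide $V_j$ onto $V_{j+1}$ through $L_j$ by three
translations, namely by $\pm e_1$, $2he_2$ and $\mp e_1$. Hence
\[
|v_{j+1}-v_j|\le\frac Ch\int_{V_j\cup L_j\cup V_{j+1}}|\nabla v| .
\]
Summing, and using \eqref{v} and \eqref{par}, we get
\[
\max_{i,j}|v_i-v_j|\le CMU^{p/2}=CU\,\frac{U^{p/2}}\lambda\le C\eta^{p/2}U .
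\]
Up to a null set, $P$ is the union of the $M$ slabs $P_j=V_j\cup(V_j+he_2)$. The function
$\mu$ equals $1$ on half of them and $-1$ on the others. Also
$|\int_{P_j}v-2hv_j|\le h\int_{P_j}|\nabla v|$. Therefore
\begin{equation}\label{muv}
\Big|\int\mu v\Big|\le C(\eta^{p/2}+h)U .
\end{equation}
Every point of $P$ lies within distance $h$ of $V$, so $|\pi-Mx_2|\le C$ on $P$. Since
$\int\mu x_2=1/4$,
\begin{equation}\label{muY}
\int\mu\tilde Y\ge\tfrac14U-C\kappa .
\end{equation}

\textit{Step 7: proof of (b) and (c).} For all real $d$,
\[
|S_\ek(b_0+d)-S(b_0)-S'(b_0)d|\le C\big(\e+d^2+\Phi_k(|d|)\big).
\]
For $|d|\le1$ this follows from Taylor's formula and Lemma \ref{el}(b). For $|d|>1$ it
follows from the upper bound on $W$. On $Q$ take
$d=y_\ek-b_0=(\tilde b_0-b_0)+\delta\tilde Y+\delta v$. Then
$|d|\le C\delta U+\delta|v|$ and $\e\le(\delta U)^2$. By \eqref{v} and Lemma \ref{el}(e), the
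right side above has integral at most $C(\delta U)^2$ over $Q$. Using $\int\mu=0$,
\eqref{msmall}, \eqref{muv}, \eqref{muY} and $\ell\le\kappa\le U^2$, we find
\[
\tilde m-m\ge S'(b_0)\,\delta U\big(\tfrac14-C\eta^{p/2}-Ch-CU\big).
\]
Fix $\eta$ with $C\eta^{p/2}\le1/8$. Both $h$ and $U$ tend to zero with $\kappa$. By
\eqref{red}, for all small $\kappa$ and all $\delta\in(0,1]$,
\[
\Err_\ek\ge c\,\delta\kappa^{2/p}=c\,\kappa^{2/p-1/2}\sqrt\e .
\]
The choice $\delta=1$ proves (b). For (c), take $\kappa_j\to0$ with
$c\kappa_j^{2/p-1/2}\ge j$, and let $H_j$ be the corresponding fields. Then choose
$\delta_j$ so small that $\delta_j^{p-1}\|H_j\|_{C^j}\le1$.
\end{proof}

\begin{remark}
The loss for $p>4$ occurs because the shift by $\e$ also acts where the gradient is not
small. Suppose $\e+\mathcal F_k$ is replaced by $\max\{\e,\mathcal F_k\}$, a lower cut-off as
in \cite{DFTW,BDS}. Lemma \ref{el} remains true, and the integrand on the left of
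\eqref{epspart} is at most $\e^{p/2}$. So for that scheme Theorem \ref{main} holds with
$\nu=1/2$ for all $p>2$.
\end{remark}

\begin{remark}
If the kernel of $B$ is only in $L^p(\Omega\times\Omega)$, there is in general no algebraic
rate in $k$, so $\tau_k$ cannot be dropped. Take $G=G_0$, $Bg=\mu\int\mu g$ and $z_d=\mu$,
where $\mu\ge0$ vanishes outside $Q$ and $\|\mu\|_p=1$. Then $z=-t\mu$ and
$z_\ek=-\tilde t\mu$, with $\tilde t\to t>0$, and
\[
\tilde t+S(\tilde t)-t-S(t)=\int\mu\,(S-S_\ek)(\tilde t\mu)+O(\sqrt\e).
\]
For $a\ge0$, the cases $a\le k$, $k<a\le2k$ and $a>2k$ give
\[
(S-S_\ek)(a)\ge ca^{p-1}\one_{\{a>2k\}}-C(\sqrt\e+k^{-2})(1+a)^{p-1}.
\]
Hence $\Err_\ek\ge c\int_{\{\mu>Ck\}}\mu^p-C(\sqrt\e+k^{-2})$ for small $\e$ and large $k$,
with constants depending on $\mu$. For a suitable $\mu$ this integral decays more slowly
than every power of $k$.
\end{remark}

\section*{Appendix}

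\textbf{Proof of Proposition \ref{mey}.}
Let $g=|\nabla y|$ and $\Gamma=|G|^{1/(p-1)}\in L^{2p-2}(\Omega)$. For $\lambda>0$, let
$y_\lambda$ be the Lipschitz truncation of $y$, and let $E=\{y\ne y_\lambda\}$. Testing
\eqref{Y} with $y-y_\lambda$ gives
\[
\int_Eg^p\le C\int_E\big(\lambda g^{p-1}+\Gamma^{p-1}g+\lambda\Gamma^{p-1}\big).
\]
By Young's inequality, $\int_Eg^p\le C\lambda^p|E|+C\int_{\{\Gamma>\lambda\}}\Gamma^p$. Up to
a null set, $\{g>c_0\lambda\}\subset E$. So \eqref{bad} yields
\[
\int_{\{g>c_0\lambda\}}g^p\le C\lambda^{p-1}\int_{\{g>\lambda/2\}}g
+C\int_{\{\Gamma>\lambda\}}\Gamma^p .
\]
Multiply by $\gamma\lambda^{\gamma-1}$, where $0<\gamma\le p-2$, and integrate over $(0,L)$.
For the finite quantity $X_L=\int g^p\min\{g/c_0,L\}^\gamma$ we obtain
\[
X_L\le C\gamma\int g\min\{2g,L\}^{p-1+\gamma}+C\int\Gamma^{p+\gamma}
\le C'\gamma X_L+C\int\Gamma^{p+\gamma},
\]
where $C'=C'(N,p,\Omega,\alpha,\beta)$. Choose $\gamma$ with $C'\gamma\le1/2$, let
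$L\to\infty$, and put $s_0=p+\gamma$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{el}.}
(a) The bounds on $W$ follow from $\min\{t,k\}^2\le\mathcal F_k(t^2)\le2\min\{t,k\}^2$. The
scalar product in the statement equals
\[
\tfrac12\big(W(|a|)+W(|b|)\big)|a-b|^2+\tfrac12\big(W(|a|)-W(|b|)\big)(|a|^2-|b|^2).
\]
The second term is nonnegative. For the last inequality use $\max\{|a|,|b|\}\ge|a-b|/2$.

(b) For $|b|\le k$, apply $1-x^\gamma\le\max\{1,\gamma\}(1-x)$ with $x=|b|^2/(\e+|b|^2)$ and
$\gamma=(p-2)/2$. For $|b|>k$, use $W\le Ck^{p-2}$.

(c) If $|b|>k/2$, take $w=W(|a|)$ and $\rho=W(|a|)b-S(b)$. Then $|\rho|\le C|b|^{p-1}$. If
$|b|\le k/2$, take $\rho=S_\ek(b)-S(b)$, which is controlled by (b). Let $w$ be the
difference quotient of $S_\ek$ between $a$ and $b$, with $w=0$ if $a=b$. For $|a|\le k$ the
bound on $w$ follows from $0\le S_\ek'(t)\le(p-1)(\e+t^2)^{(p-2)/2}$ on $(-k,k)$. For
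$|a|>k$ we have $|a-b|\ge|a|/2$, so $w\le4W(|a|)$.

(d) The first claim follows from $S(b)\le S_\ek(b)\le S(b+\sqrt\e)$ for $0\le b\le k$. If
$t>k^{p-1}$, both inverses lie between $0$ and $k^{2-p}t\le k^{3-2p}t^2$. Both are odd
functions.

(e) The function $\Psi_k(t)=\int_0^t\min\{r,k\}^{p-2}r\,dr$ is convex and satisfies
$\Phi_k/p\le\Psi_k\le\Phi_k/2$. Jensen's inequality on lines parallel to $e_1$ gives
$\int\Psi_k(|u|/\operatorname{diam}\Omega)\le\int\Psi_k(|\nabla u|)$, which proves the first
claim. For the second, split $\Omega$ into $\{|\nabla u|\le k\}$ and its complement, and use
H\"older's inequality on the first set. \qed

\begin{thebibliography}{99}
\bibitem{AF} E. Acerbi, N. Fusco, An approximation lemma for $W^{1,p}$ functions, in
\emph{Material Instabilities in Continuum Mechanics}, Oxford Univ. Press, 1988, 1--5.
\bibitem{BDS} A. Kh. Balci, L. Diening, J. Storn, Relaxed Ka\v canov scheme for the
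$p$-Laplacian with large $p$, arXiv:2210.06402.
\bibitem{BL} J. W. Barrett, W. B. Liu, Finite element approximation of the $p$-Laplacian,
\emph{Math. Comp.} 61 (1993), 523--537.
\bibitem{BB} H. Brezis, F. E. Browder, Nonlinear integral equations and systems of
Hammerstein type, \emph{Adv. Math.} 18 (1975), 115--147.
\bibitem{CKL} E. Casas, P. I. Kogut, G. Leugering, Approximation of optimal control problems
in the coefficient for the $p$-Laplace equation. I. Convergence result, \emph{SIAM J.
Control Optim.} 54 (2016), 1406--1422.
\bibitem{DFTW} L. Diening, M. Fornasier, R. Tomasi, M. Wank, A relaxed Ka\v canov iteration
for the $p$-Poisson problem, \emph{Numer. Math.} 145 (2020), 1--34; arXiv:1702.03844.
\bibitem{DMS} L. Diening, J. M\'alek, M. Steinhauer, On Lipschitz truncations of Sobolev
functions (with variable exponent) and their selected applications, \emph{ESAIM Control
Optim. Calc. Var.} 14 (2008), 211--232.
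\bibitem{DKM} T. Durante, O. P. Kupenko, R. Manzo, On attainability of optimal controls in
coefficients for system of Hammerstein type with anisotropic $p$-Laplacian, \emph{Ric. Mat.}
66 (2017); arXiv:1701.06609.
\bibitem{KM} O. P. Kupenko, R. Manzo, Approximation of an optimal control problem in the
coefficient for variational inequality with anisotropic $p$-Laplacian, \emph{NoDEA} 23
(2016).
\bibitem{KL} T. Kurkinen, Q. Liu, Quantitative stability for quasilinear parabolic
equations, arXiv:2602.12657.
\bibitem{Le} J. L. Lewis, On very weak solutions of certain elliptic systems, \emph{Comm.
Partial Differential Equations} 18 (1993), 1515--1537.
\bibitem{ME} N. G. Meyers, A. Elcrat, Some results on regularity for solutions of non-linear
elliptic systems and quasi-regular functions, \emph{Duke Math. J.} 42 (1975), 121--136.
\bibitem{Sch} S. Schiffer, $\mathcal A$-free truncation and higher integrability of
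minimisers, arXiv:2409.08713.
\end{thebibliography}

\end{document}
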